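# Mean-square Stabilizability via LTI Output Feedback When Non-minimum Phase Zeros Are Shared among Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean-square stabilizability by linear time invariant (LTI) output feedback over parallel packet dropping input channels, without requiring each non-minimum phase zero to belong to one channel. The plant is unstable and has no pole on the unit circle.

For left invertible plants with no zero on the circle or at an unstable pole, the admissible region of dropout probabilities is determined exactly. Suppose further that the poles and zeros shared among channels are real and simple. If their incidence graph with the channels is a forest, the region has a closed form: each channel must support the expected single-channel cost of a random assignment of the poles and zeros. The supremum of the blocking probability is then given by a Wonham decomposition. On every graph with a cycle, this formula can fail by an arbitrarily large factor.

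With no assumption on rank, multiplicities or relative degree, we also determine when the zeros cost no capacity, provided that they avoid a compact set fixed by the unstable poles. The blocking probability reaches its state feedback limit if and only if some subset of the inputs is both stabilizing and minimum phase with relative degree one. Otherwise there is an explicit gap. Almost every plant with two or more outputs reaches the limit.

## 1 Introduction

How unreliable may the channels of a networked feedback system be before stabilization becomes impossible? In [2], fading channels are treated as multiplicative noises, and the limit for single-input state feedback is expressed by the product $\Lambda$ of the moduli of the unstable poles. In [13], capacity is allocated among parallel channels, and the least total capacity for state feedback is again determined by $\Lambda$. Other channel models are treated in [9]. For packet dropping channels, the result says that the *blocking probability*, the product of the dropout probabilities, has supremum $\Lambda^{-2}$.

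Under LTI output feedback, non-minimum phase zeros add a further cost, which is known for scalar plants [1], [8], [13]. For multivariable plants the synthesis is non-convex; see [5] for a continuous-time formulation by scaled matrix inequalities. The analytic conditions known to us require special structure: minimum phase plants with input delays [8], triangularly decoupled plants [13], or zeros attached to single inputs [10]. The last restriction is retained in the recent work [6].

Our starting point is the paper of Su, Lu, Wu, Fu and Chen [10]. For zeros attached to single inputs, they find the admissible region and place in it a hyper-rectangle for each Wonham decomposition [12]. They also treat the blocking probability of minimum phase plants. Three questions remain. What is the region when zeros involve several inputs? Is the largest volume of the hyper-rectangles really the supremum of the blocking probability, as their example takes it to be? Is minimum phase needed to reach $\Lambda^{-2}$?

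Theorem 1 answers the first question for left invertible plants with no zero on the unit circle or at an unstable pole. Theorems 2 and 3 answer the second when, in addition, the shared poles and zeros are real and simple. The volume formula holds for all plants with a given incidence graph exactly when that graph is a forest. In that case the whole region is expressed through scalar costs. Theorem 4 answers the third question for general plants, apart from zeros in an explicit resonance set. That set is empty for one unstable pole and has at most one point for two. Some such exception is unavoidable.

Theorem 1 uses standard $\mathcal H_2$ methods, and the main contributions are Theorems 2–4. Triangular designs come from [9], [10], [13]. We also borrow a fixed point argument from the theory of market equilibrium [3] and the maximal volume principle [4].

Section 2 states the problem. Section 3 puts the poles and the zeros into triangular form together. Section 4 contains the theorems and examples, and Section 5 concludes. The theorems are proved in the appendices.

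Except in the examples, transfer functions are written in the delay variable $w=z^{-1}$. Unstable poles and non-minimum phase zeros therefore lie in the open unit disc $\mathbb D$. The ring $\mathcal{RH}_\infty$ consists of the real rational functions without poles in $\bar{\mathbb D}$, and the same symbol is used for matrices over it. The mean over the unit circle is denoted by $\int$, and $\|V\|_2^2=\int{\rm Tr}\,V^*V$. A square matrix in $\mathcal{RH}_\infty$ is inner if it is unitary on the circle. The $j$-th coordinate vector is $e_j$, and $\phi_a(w)=(w-a)/(1-aw)$ for real $a\in\mathbb D$. We often use the fact that the least value of $\|f\|_2^2$ over $f\in\mathcal H_2$ with $f(b)$ prescribed is $(1-|b|^2)\|f(b)\|^2$.

## 2 Problem Formulation

The plant is
$$G(w)=wC(I-wA)^{-1}B,$$
with real matrices and $r$ inputs. Throughout, $(A,B)$ is stabilizable, $(C,A)$ is detectable, and $A$ has no eigenvalue on the unit circle. Its unstable eigenvalues, with multiplicity, are $\lambda_1,\dots,\lambda_l$, where $l\ge1$. Put
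$$a_i=1/\lambda_i,\qquad \Lambda=\prod_{i=1}^l|\lambda_i|.$$

The $j$-th plant input is $\alpha_j(k)u_j(k)$, where $u$ is the controller output. The variables $\alpha_j(k)\in\{0,1\}$ are independent over channels and time, and $\Pr\{\alpha_j(k)=0\}=p_j$. The controller sees only the plant output.

**Definition 1.** A vector $p\in(0,1)^r$ is *admissible* if some proper finite-dimensional LTI controller makes the second moments of the closed-loop state tend to zero from every initial state. The set of admissible vectors is $\mathcal P$, and
$$\beta=\sup_{p\in\mathcal P}\prod_{j=1}^r p_j .$$

Let $\mathcal S$ be the set of sensitivities $S=(I-KG)^{-1}$ for which $K$ internally stabilizes $G$. Each satisfies $S(0)=I$.

**Lemma 1.** *A vector $p$ is admissible if and only if there are $S\in\mathcal S$ and $X={\rm diag}\{x_j\}>0$ such that*
$$p_j\|X^{1/2}Se_j\|_2^2<x_j,\qquad j=1,\dots,r. \tag{1}$$

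*Proof.* Absorb the mean channel gains into $K$ and put $T=S-I$. By the mean-square small gain theorem [7], [2], the loop is mean-square stable exactly when $K$ stabilizes $G$ and the matrix $[\|T_{ij}\|_2^2\,p_j/(1-p_j)]$ has spectral radius below one. A nonnegative matrix $L$ has spectral radius below one exactly when $x^TL<x^T$ for some $x>0$. Finally, $\|X^{1/2}Se_j\|_2^2=x_j+\|X^{1/2}Te_j\|_2^2$. ∎

Since (1) is strict, $\mathcal S$ may be replaced by its $\mathcal H_2$ closure $\bar{\mathcal S}$. For a triangular $S$, (1) holds for some $X$ exactly when $p_j\|S_{jj}\|_2^2<1$ for all $j$.

**Definition 2.** Let $J\subseteq\{1,\dots,r\}$, and let $B_J$, $G_J$ consist of the columns in $J$.

- The set $J$ is *stabilizing* if $(A,B_J)$ is stabilizable.
- A point $b\in\mathbb D$ is a *zero of $J$* if there are complex vectors $\xi$ and $\zeta\ne0$, with $\zeta$ supported in $J$, such that
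$$(I-bA)\xi=B\zeta,\qquad C\xi=0. \tag{2}$$
- The set $J$ is *minimum phase* if it has no zero.

Thus $J$ is minimum phase when $CB_J$ has full column rank and $(A,B_J,C)$ has no invariant zero in $|z|>1$. If $G_J$ is not left invertible, every point of $\mathbb D$ is a zero of $J$.

## 3 Simultaneous Triangular Factorization

Choose $F_0,L_0$ with $A-BF_0$ and $A-L_0C$ stable. A right coprime denominator and a left coprime numerator of $G$ are
$$M=I-wF_0\big(I-w(A-BF_0)\big)^{-1}B,\qquad \tilde N=wC\big(I-w(A-L_0C)\big)^{-1}B .$$
The zeros of $\det M$ in $\bar{\mathbb D}$ are $a_1,\dots,a_l$. The kernel of $\tilde N/w$ at $b$ consists of the vectors $\zeta$ for which (2) is solvable. The Youla parametrization [11] gives
$$\mathcal S=S_0+M\,\mathcal{RH}_\infty\tilde N,\qquad S_0\in M\,\mathcal{RH}_\infty,\quad S_0-I\in\mathcal{RH}_\infty\tilde N . \tag{3}$$

The next assumption is in force in this section and in Theorems 1–3. It is not used in Theorem 4.

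**Assumption 1.** $\tilde N$ has full column rank on the unit circle and at $a_1,\dots,a_l$.

In other words, $G$ is left invertible and has no zero on the circle or at an unstable pole. Directions, multiplicities and relative degrees are unrestricted.

Since $\mathcal{RH}_\infty$ is a principal ideal domain, $\tilde N=N_oN$ with $N$ square and $N_o$ left invertible in $\mathcal{RH}_\infty$. Here $N(0)=0$, and $\det M$ and $\det N$ are coprime.

**Lemma 2.** $\mathcal S=\{S:\ M^{-1}S\in\mathcal{RH}_\infty,\ (S-I)N^{-1}\in\mathcal{RH}_\infty\}$.

*Proof.* One inclusion follows from (3). If $S$ lies in the set on the right, a pole of $M^{-1}(S-S_0)N^{-1}$ in $\bar{\mathbb D}$ would be a zero of both $\det M$ and $\det N$. Hence $S-S_0\in M\,\mathcal{RH}_\infty N=M\,\mathcal{RH}_\infty\tilde N$. ∎

**Lemma 3.** *Let $\Theta,\Psi$ be inner with coprime determinants, and let $D$ be a real constant matrix. Let $E$ be the sum of the principal parts of $\Theta^{-1}D\Psi^{-1}$ at the zeros of $\det\Psi$ in $\mathbb D$. The matrices $V$ with $\Theta^{-1}V\in\mathcal{RH}_\infty$ and $(V-D)\Psi^{-1}\in\mathcal{RH}_\infty$ are exactly*
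$$V=\Theta(E+Q)\Psi,\qquad Q\in\mathcal{RH}_\infty,$$
*and $\|V\|_2^2=\|E\|_2^2+\|Q\|_2^2$.*

*Proof.* Take a scalar $f$ divisible by $\det\Theta$ such that $f-1$ is divisible by $\det\Psi$. Then $fD$ is a solution, and adding $\Theta Q\Psi$ preserves solutions.

For any solution, the poles of $\Theta^{-1}V\Psi^{-1}$ in $\bar{\mathbb D}$ are zeros of $\det\Psi$. At those points $\Theta^{-1}(V-D)\Psi^{-1}$ is analytic. So $\Theta^{-1}V\Psi^{-1}-E\in\mathcal{RH}_\infty$. The norm identity holds because $E\perp\mathcal H_2$. ∎

For coprime scalar inner functions $m,n$, define the *single-channel cost*
$$c(m,n)=\min\{\|s\|_2^2:\ s\in m\,\mathcal{RH}_\infty,\ s-1\in n\,\mathcal{RH}_\infty\}.$$
Lemma 3 evaluates it. This is the known scalar quantity of [1], [8], [13]. For instance,
$$c(m,w)=m(0)^{-2},\qquad c(m,w\phi_b)=m(0)^{-2}+(b^{-2}-1)\big(m(b)^{-1}-m(0)^{-1}\big)^2. \tag{4}$$

Fix an ordering $\sigma$ of the channels. Unimodular column operations on $M$ and row operations on $N$ make both upper triangular in this ordering (Hermite forms [11]). The diagonal entries can be taken inner, and we call them $m_{\sigma j}$ and $n_{\sigma j}$. The $m_{\sigma j}$ are the diagonal inners obtained in [10] from a Wonham decomposition. The $n_{\sigma j}$ distribute the zeros among the channels in the same way.

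**Lemma 4.** *For each $\sigma$, the hyper-rectangle $0<p_j<1/c(m_{\sigma j},n_{\sigma j})$, $j=1,\dots,r$, lies in $\mathcal P$. Hence*
$$\beta\ge\beta_W:=\max_\sigma\prod_j c(m_{\sigma j},n_{\sigma j})^{-1}.$$

*Proof.* Let $s_j$ attain the $j$-th cost. Take $f$ divisible by $\det M$ with $f-1$ divisible by $\det N$. Then $s_j-f$ is divisible by $m_{\sigma j}n_{\sigma j}$. With the triangular $M$ and $N$, put
$$S=fI+M\,{\rm diag}\Big\{\frac{s_j-f}{m_{\sigma j}n_{\sigma j}}\Big\}N .$$
This matrix is in $\mathcal S$ by Lemma 2, and it is triangular with diagonal entries $s_j$. ∎

## 4 Mean-square Stabilizability

We begin with the exact region. For positive diagonal $X,Y$, let $\Theta$ be the left inner factor of $X^{1/2}M$ and $\Psi$ the right inner factor of $NY^{1/2}$. Let $E$ be as in Lemma 3 with $D=(XY)^{1/2}$.

**Theorem 1.** *Under Assumption 1, $p\in\mathcal P$ if and only if there are $X={\rm diag}\{x_j\}>0$ and $Y={\rm diag}\{y_j\}>0$ such that*
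$$p_j\|E\Psi e_j\|_2^2<x_jy_j,\qquad j=1,\dots,r. \tag{5}$$

See Appendix A for the proof.

If $N$ is diagonal, as in [10], then $Y$ cancels from (5). In general, $X$ divides the poles among the channels and $Y$ divides the zeros. The search over $(X,Y)$ is finite-dimensional, but we do not claim that it is convex. We next identify a class of plants for which the matrix factorizations can be eliminated.

**Assumption 2.** $M={\rm diag}\{m_j^0\}M_1$ and $N=N_1{\rm diag}\{n_j^0\}$, where $m_j^0,n_j^0$ are scalar inner functions and $M_1,N_1\in\mathcal{RH}_\infty$. The zeros of $\det M_1$ and $\det N_1$ in $\mathbb D$ are real, simple, and different from the zeros of all $m_j^0,n_j^0$.

The factors $m_j^0,n_j^0$ hold the *private* poles, zeros and delays of channel $j$. These may be complex or repeated. The zeros $a$ of $\det M_1$ and $b$ of $\det N_1$ in $\mathbb D$ are the *shared* poles and zeros, called *nodes*. Each node has a real direction, unique up to a scalar:
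$$\eta_a^TM(a)=0,\qquad N(b)\zeta_b=0 .$$
The *incidence graph* is the bipartite graph joining each node to the channels in the support of its direction.

An *assignment* $\pi$ sends each node to an adjacent channel. Its cost on channel $j$ is
$$c_j(\pi)=c\Big(m_j^0\prod_{\pi(a)=j}\phi_a,\ \ n_j^0\prod_{\pi(b)=j}\phi_b\Big).$$
For upper triangular $M$, the equation $\eta_a^TM(a)=0$ forces the diagonal entry at the first index of the support to vanish at $a$. For $N$ the same holds at the last index. So the costs in Lemma 4 are those of the assignment that sends each pole to its first neighbor and each zero to its last.

Given positive weights $t_{\nu j}$ on the edges, define a random assignment by
$$\Pr\nolimits_t(\pi)\ \propto\ \prod_\nu t_{\nu,\pi(\nu)}\ \prod_{\{\nu,\nu'\}}\Big(\frac{\nu-\nu'}{1-\nu\nu'}\Big)^2 . \tag{6}$$
The first product runs over all nodes. The second runs over pairs of distinct nodes that are sent to the same channel and are both poles or both zeros. Write $\mathbf E_t$ for the expectation.

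**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that the incidence graph is a forest. Then $p\in\mathcal P$ if and only if, for some positive edge weights $t$,*
$$p_j\,\mathbf E_t\{c_j(\pi)\}<1,\qquad j=1,\dots,r. \tag{7}$$
*Moreover,*
$$\beta=\beta_W=\max_\pi\prod_j c_j(\pi)^{-1}. \tag{8}$$

The proof is in Appendix B.

On a forest, the region thus depends on the directions only through their supports. The angles between pole and zero directions play no part. The randomness in (7) belongs to the formula only, and the controller is deterministic and time invariant.

The forest condition is sharp.

**Theorem 3.** *Fix any incidence graph that contains a cycle, and any $\epsilon>0$. There is a plant with this graph that satisfies Assumptions 1 and 2 and has $\beta_W<\epsilon\beta$.*

The proof is in Appendix C. Example 3 shows that the failure already occurs for the plants of [10].

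We now drop Assumptions 1 and 2 and ask when the zeros leave $\beta$ at its state feedback value. Let $\mathcal Z$ be the compact set of complex $l\times l$ matrices $Z$ with $\|Z\|\le1$ and eigenvalues $a_1,\dots,a_l$. The *resonance set* is
$$\mathcal R=\{g^*Zg:\ Z\in\mathcal Z,\ \|g\|=\|Zg\|=1\}.$$
It is compact and depends only on the unstable poles. It lies in $\mathbb D$, since $Z$ has no eigenvalue of modulus one.

For $b\in\mathbb D$, let $\kappa(b)\in[0,\infty]$ be the supremum of the constants $\kappa$ such that
$$|g^*(Z-bI)g|+\tfrac12\big(\|g\|^2-\|Zg\|^2\big)\ \ge\ \kappa\,\|(Z-bI)g\|^2 \tag{9}$$
for all $Z\in\mathcal Z$ and all $g$. If $b\notin\mathcal R$, the left side has a positive minimum over $Z\in\mathcal Z$ and unit vectors $g$, so $\kappa(b)>0$. Put
$$\chi=r^{-4}\big(1-\max_i|a_i|^2\big),\qquad \gamma(b)=(1-|b|^2)\Big(\sqrt{1+2\chi\kappa(b)}-1\Big)^2 .$$

**Theorem 4.** *For every plant of Section 2, $\beta\le\Lambda^{-2}$. Furthermore:*

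*(i) If some stabilizing set is minimum phase, then $\beta=\Lambda^{-2}$.*

*(ii) If every stabilizing set $J$ has a zero $b_J\notin\mathcal R$, then*
$$\beta\le\frac{\Lambda^{-2}}{1+\min_J\gamma(b_J)}<\Lambda^{-2}. \tag{10}$$

The proof is in Appendix D.

The bound $\beta\le\Lambda^{-2}$ is known [13]. Part (i) is essentially Theorem 3 of [10] applied to a subplant. (That theorem prints the exponent $-1$, while the determinant in its proof gives $-2$.) The new statement is the converse (ii). Its gap is uniform over the directions of the poles and zeros. By (4), the first inequality in (10) is an equality for a scalar plant of relative degree one with one unstable pole and one non-minimum phase zero.

**Corollary 1.** *Suppose that no stabilizing set $J$ with $G_J$ left invertible has a zero in $\mathcal R$. Then $\beta=\Lambda^{-2}$ if and only if some stabilizing set is minimum phase. The hypothesis holds in each of the following cases.*

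*(a) $l=1$.*

*(b) $l=2$, and $(a_1+a_2)/(1+a_1a_2)$ is not a zero of $\{1,\dots,r\}$.*

*(c) $G$ is the zero-order hold discretization, with sufficiently small period, of a fixed unstable, stabilizable, detectable and left invertible continuous-time system with no eigenvalue or invariant zero on the imaginary axis.*

**Corollary 2.** *Fix the dimensions, with at least two outputs. Then $\beta=\Lambda^{-2}$ for Lebesgue almost every $(A,B,C)$ with $A$ unstable.*

Both corollaries are proved in Appendix E.

Square non-minimum phase plants fill an open set. Corollary 2 says that almost all of them need no extra total capacity when $r\ge2$. In the class of [10], by contrast, every nonempty $J$ has a zero, and (10) applies whenever those zeros avoid $\mathcal R$.

The resonance exception cannot be removed. For $G=(z-7/5)/((z-2)(z-3))$, the zero is the point in case (b), and (4) gives $\beta=1/36=\Lambda^{-2}$.

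**Example 1.** In Example 1 of [10], channel 1 has the private pole $2$ and zero $-2$. Channel 2 has the private pole $2.5$ and zero $1.5$. The pole $-1.5$ is shared, so the graph is a tree. By (4), the two assignments have costs $(5.6875,\ 70.665)$ and $(21,\ 40.703)$, with the second entries rounded. Hence $p\in\mathcal P$ exactly when, for some $\theta\in(0,1)$,
$$p_1^{-1}>5.6875\,\theta+21(1-\theta),\qquad p_2^{-1}>70.665\,\theta+40.703(1-\theta).$$
The boundary arc computed numerically in [10] is a straight segment in the coordinates $1/p_j$. The value $\beta\approx2.49\times10^{-3}$ is indeed the supremum.

**Example 2.** The plant
$$G=\begin{bmatrix}1/(z-2)&1/(z-3)\\ 1/z&2/z\end{bmatrix}$$
has private poles $2$ and $3$, and a shared zero $4$ with direction $(2,-1)^T$. It is not covered by [10]. The two assignments have costs $(37.75,\,9)$ and $(4,\,969)$. So $\beta=1/339.75$, and $\mathcal P$ is given by
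$$p_1<\tfrac14,\qquad p_2<\tfrac19,\qquad \frac{p_1^{-1}-4}{33.75}+\frac{p_2^{-1}-9}{960}>1 .$$

**Example 3.** Let $0<\varepsilon<1$, let $z_1,z_2>1$ differ from $2$ and $3$, and take
$$G={\rm diag}\Big\{\frac1{z-2},\frac1{z-3}\Big\}\begin{bmatrix}1&\varepsilon\\ \varepsilon&1\end{bmatrix}{\rm diag}\Big\{1-\frac{z_1}z,\ 1-\frac{z_2}z\Big\}.$$
This plant is in the class of [10], and its graph is a 4-cycle. Each ordering gives both poles to one channel. Thus $\beta_W$ is independent of $\varepsilon$ and tends to $0$ as $(z_1,z_2)\to(3,2)$. As in Appendix C, $\liminf_{\varepsilon\to0}\beta$ is at least the value for the decoupled plant. That value tends to $1/(76\cdot201)$.

## 5 Conclusion

Under Assumption 1, the admissible region has been found for arbitrary zero directions. When the shared poles and zeros are real and simple and form a forest, it reduces to expected single-channel costs. Within this class, forests are exactly the graphs on which Wonham decompositions always give the blocking probability. Outside the resonance set, zeros cost no total capacity exactly when they can be removed by leaving some actuators unused. A closed form for graphs with cycles and a complete treatment of resonant zeros remain open. All the necessary conditions here are proved for LTI controllers.

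## Appendix A Proof of Theorem 1

By Lemmas 2 and 3, the unique minimizer of $\|X^{1/2}SY^{1/2}\|_2$ over $\bar{\mathcal S}$ is
$$S_{X,Y}=X^{-1/2}\Theta E\Psi Y^{-1/2}\in\mathcal S .$$
Condition (5) is (1) for this matrix, so it is sufficient.

Conversely, let (1) hold for some $X$ and $S'$. Put $f_j(S)=p_j\|X^{1/2}Se_j\|_2^2/x_j$, and choose an integer $q\ge1$ with $\sum_jf_j(S')^q<1$. The function $\sum_jf_j^q$ is convex, continuous and coercive. It therefore has a minimizer $S_*$ on the closed affine set $\bar{\mathcal S}$. Each $f_j(S_*)$ is below one, and it is positive because $S_*(0)=I$.

The first order condition at $S_*$ is also the optimality condition for the convex function $\sum_jf_j(S_*)^{q-1}f_j$. Hence $S_*=S_{X,Y}$ with $y_j=f_j(S_*)^{q-1}p_j/x_j$, and (5) holds. ∎

## Appendix B Proof of Theorem 2

Fix the private factors and the node locations. For a real diagonal $D={\rm diag}\{d_j\}$ and arbitrary nonzero real directions $\eta_a,\zeta_b$, let $\mathcal J$ be the minimum of $\|V\|_2^2$ over $V\in\mathcal{RH}_\infty$ subject to
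$$\begin{aligned}&m_j^0\text{ divides row }j\text{ of }V, && \eta_a^TV(a)=0,\\ &n_j^0\text{ divides column }j\text{ of }V-D, && (V(b)-D)\zeta_b=0,\end{aligned}\tag{B.1}$$
for all $j,a,b$. If the plant's directions are replaced by $X^{-1/2}\eta_a$ and $Y^{-1/2}\zeta_b$, and $D=(XY)^{1/2}$, then the feasible set is $X^{1/2}\mathcal SY^{1/2}$. This follows from Lemma 2 and Assumption 2.

The first line of (B.1) says that $\Theta^{-1}V\in\mathcal{RH}_\infty$ for the following Blaschke–Potapov product $\Theta$. Start from ${\rm diag}\{m_j^0\}$. For each pole node in turn, replace $\Theta$ by
$$\Theta\,(I-gg^T+\phi_a gg^T),\qquad g=\Theta(a)^T\eta_a/\|\Theta(a)^T\eta_a\|. \tag{B.2}$$
The transposed construction gives $\Psi$ for the second line, so Lemma 3 applies. The matrix $\Theta$ is block diagonal, with one block for each class of channels connected through pole nodes. The same holds for $\Psi$ with zero nodes.

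**Lemma 5.** *If the graph of the directions is a forest, then*
$$\mathcal J=\sum_jd_j^2\,\mathbf E_t\{c_j(\pi)\},\qquad t_{aj}=\eta_{aj}^2\,m_j^0(a)^2,\quad t_{bj}=\zeta_{bj}^2\,n_j^0(b)^2. \tag{B.3}$$

*Proof.* The functionals $f\mapsto\eta_a^Tf(a)$ on ${\rm diag}\{m_j^0\}\mathcal H_2$ have the Gram matrix
$$\Big[\sum_j\frac{\eta_{aj}\eta_{a'j}\,m_j^0(a)m_j^0(a')}{1-aa'}\Big]_{a,a'} .$$
Let $\Delta$ be the product of its determinant and the analogous determinant for the zero nodes. To *split* a node means to form one problem for each of its neighbors $j$, keeping only the $j$-th entry of its direction. We show that $\Delta$ and $\Delta\mathcal J$ each equal the sum of their values over these problems.

Delete a pole node $a$. Let $\Theta,\Psi,\Delta^0,\mathcal J^0$ and the minimizer $V^0$ refer to the remaining problem. Its solutions are $V^0+\Theta Q\Psi$, with cost $\mathcal J^0+\|Q\|_2^2$. Restoring $a$ imposes
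$$\eta_a^T\Theta(a)Q(a)=-\eta_a^TV^0(a)\Psi(a)^{-1}.$$
It also multiplies the Gram determinant by the squared norm of the new functional on $\Theta\mathcal H_2$. Therefore
$$\mathcal J=\mathcal J^0+(1-a^2)\frac{\|\eta_a^TV^0(a)\Psi(a)^{-1}\|^2}{\|\eta_a^T\Theta(a)\|^2},\qquad \Delta=\Delta^0\,\frac{\|\eta_a^T\Theta(a)\|^2}{1-a^2},$$
and so
$$\Delta\mathcal J=\Delta\,\mathcal J^0+\Delta^0\|\eta_a^TV^0(a)\Psi(a)^{-1}\|^2 .$$

The matrices $\Theta,\Psi,V^0$ are block diagonal along the components of the graph without $a$. In a forest, the neighbors of $a$ lie in different components. The rows of $\Theta(a)$ indexed by these neighbors thus have disjoint supports, and so do those of $V^0(a)\Psi(a)^{-1}$. Both squared norms are sums over the neighbors, as required.

For a zero node $b$, the same calculation gives
$$\Delta=\Delta^0\,\frac{\|\Psi(b)\zeta_b\|^2}{1-b^2},\qquad \Delta\mathcal J=\Delta\,\mathcal J^0+\Delta^0\|\Theta(b)^{-1}(V^0(b)-D)\zeta_b\|^2,$$
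and the argument applies to columns.

Splitting preserves the forest property. After all nodes are split, there is one diagonal problem for each assignment $\pi$, with value $\sum_jd_j^2c_j(\pi)$ and determinant $\Delta_\pi$. Hence
$$\mathcal J=\frac{\sum_\pi\Delta_\pi\sum_jd_j^2c_j(\pi)}{\sum_\pi\Delta_\pi}.$$
By Cauchy's determinant formula, $\Delta_\pi$ is the right side of (6) times $\prod_\nu(1-\nu^2)^{-1}$. This proves (B.3). ∎

*Necessity of (7).* Let $p\in\mathcal P$. Choose $S$, $X$ and $\epsilon>0$ with $p_j\|X^{1/2}Se_j\|_2^2\le(1-\epsilon)x_j$ for all $j$.

For a positive probability vector $\theta$, put $y_j=\theta_jp_j/x_j$. Let $t$ be the weights (B.3) of the directions $X^{-1/2}\eta_a$, $Y^{-1/2}\zeta_b$, and set $f_j(\theta)=p_j\mathbf E_t\{c_j(\pi)\}$. These functions are continuous and take values in a fixed interval $[0,\bar f]$. By Lemma 5,
$$\sum_j\theta_jf_j(\theta)=\mathcal J\le\|X^{1/2}SY^{1/2}\|_2^2\le1-\epsilon .$$

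Take $q>\epsilon^{-1}\log r$. The map
$$\theta\mapsto\Big(e^{qf_j(\theta)}\Big/\sum_ke^{qf_k(\theta)}\Big)_{j}$$
sends the compact convex set of probability vectors with entries at least $e^{-q\bar f}/r$ into itself. By Brouwer's theorem it has a fixed point. At that point
$$\max_jf_j\le\frac1q\log\sum_ke^{qf_k}=\sum_j\theta_jf_j-\frac1q\sum_j\theta_j\log\theta_j\le1-\epsilon+\frac{\log r}q<1 .$$
This is (7).

*Sufficiency of (7).* Given $t$, choose directions $\eta_a',\zeta_b'$ with the same sign patterns as the plant's and with weights (B.3) equal to $t$. By Lemma 3, the minimizer for these directions is linear in $D$. Write it as $V(D)=\sum_jd_jV_j$.

By the block structure of $\Theta$ and $\Psi$, the $(i,k)$ entry of $V_j$ can be nonzero only if $i$ is connected to $j$ through pole nodes and $j$ is connected to $k$ through zero nodes. Paths of length zero are allowed. At most one $j$ has this property. Two such channels would be connected both through poles and through zeros, which would give a cycle. Consequently,
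$$\|V(D)e_k\|_2^2=\sum_jd_j^2L_{jk},\qquad L_{jk}=\|V_je_k\|_2^2 .$$

Lemma 5 gives $\sum_kL_{jk}=\mathbf E_t\{c_j(\pi)\}$. By (7), the row sums of ${\rm diag}\{p_j\}L$ are below one, so $L\,{\rm diag}\{p_j\}$ has spectral radius below one. Hence some $D>0$ satisfies
$$p_k\|V(D)e_k\|_2^2<d_k^2,\qquad k=1,\dots,r. \tag{B.4}$$

It remains to find $X,Y>0$ with $XY=D^2$ such that $X^{-1/2}\eta_a$ is parallel to $\eta_a'$ and $Y^{-1/2}\zeta_b$ is parallel to $\zeta_b'$. After substituting $y_j=d_j^2/x_j$, each node prescribes positive ratios among the $x_j$ of its neighbors. On a forest these conditions can be met by working outward from one channel in each component. Then $S=X^{-1/2}V(D)Y^{-1/2}\in\mathcal S$, and (B.4) is (1).

*Proof of (8).* For $p\in\mathcal P$, (7) and Jensen's inequality give
$$\prod_jp_j^{-1}>\prod_j\mathbf E_t\{c_j(\pi)\}\ge\exp\mathbf E_t\Big\{\log\prod_jc_j(\pi)\Big\}\ge\min_\pi\prod_jc_j(\pi).$$

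Given $\pi$, orient the edges at each pole as $\pi(a)\to a\to j$ and those at each zero as $j\to b\to\pi(b)$, where $j$ runs over the other neighbors. An oriented forest has no directed cycle, and any topological ordering induces $\pi$. So every assignment comes from an ordering, and Lemma 4 completes the proof. ∎

## Appendix C Proof of Theorem 3

Place the nodes at distinct points of $(0,1)$. Let $j_1,\nu_1,j_2,\dots,j_k,\nu_k,j_{k+1}=j_1$ be a cycle. Choose an assignment $\pi_0$ that sends $\nu_i$ to $j_i$ if it is a pole, and to $j_{i+1}$ if it is a zero. An ordering inducing $\pi_0$ would put $j_i$ before $j_{i+1}$ for every $i$. So no ordering induces $\pi_0$.

Start from $m_j^0=1$ and $n_j^0=w$, and let $\delta>0$ be small. For each node $\nu$ and each neighbor $j\ne\pi_0(\nu)$, multiply $n_j^0$ by $\phi_{\nu+\delta}$ if $\nu$ is a pole, and multiply $m_j^0$ by it if $\nu$ is a zero.

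Under $\pi_0$, the interpolation points on each channel stay separated as $\delta\to0$. So $\prod_jc_j(\pi_0)$ stays bounded. Under any other assignment, some channel requires $|s(\nu)-s(\nu+\delta)|=1$, and its cost tends to infinity. All costs are at least one. We can thus fix $\delta$ so that
$$\max_{\pi\ne\pi_0}\prod_jc_j(\pi)^{-1}<\frac\epsilon2\prod_jc_j(\pi_0)^{-1}. \tag{C.1}$$

Give each node the direction with entry $1$ at $\pi_0(\nu)$ and entry $\varepsilon$ at its other neighbors. Build $\Theta,\Psi$ as in (B.2). The Smith form gives a factorization $\Psi\Theta=M'N'$ in $\mathcal{RH}_\infty$, with $\det M'$ and $\det N'$ equal to $\det\Theta$ and $\det\Psi$ up to units. Then
$$G=M'^{-1}\Psi=N'\Theta^{-1}$$
is strictly proper, and both fractions are coprime. For $\varepsilon>0$, a minimal realization satisfies Assumptions 1 and 2 with the prescribed graph. Its $\beta_W$ is at most the left side of (C.1).

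Take $X=Y=I$. The matrices $\Theta,\Psi,E$ depend continuously on $\varepsilon$, with fixed denominators. At $\varepsilon=0$ they are diagonal, and $\|E\Psi e_j\|_2^2=c_j(\pi_0)$. By Theorem 1, $\beta>\frac12\prod_jc_j(\pi_0)^{-1}$ for small $\varepsilon>0$. With (C.1), this gives $\beta_W<\epsilon\beta$. ∎

## Appendix D Proof of Theorem 4

We first record a consequence of the maximal volume principle.

**Lemma 6.** *Let $H$ be a complex matrix with $r$ columns and rows of unit length. There is a set $J$ of columns that meets the support of every row and satisfies $\|H\zeta\|_\infty\ge r^{-2}\|\zeta\|$ for all $\zeta$ supported in $J$.*

*Proof.* Choose a square submatrix $H_{IJ}$ that maximizes $r^{|J|/2}|\det H_{IJ}|$, where the empty determinant is one. Among the maximizers take one of largest size.

A row vanishing on $J$ would lie outside $I$ and have an entry of modulus at least $r^{-1/2}$. Adding that row and column would give a larger maximizer. So $J$ meets every support.

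By maximality and Cramer's rule, the entries of $H_{IJ}^{-1}$ have modulus at most $r^{1/2}$. Hence $|\zeta_j|\le r^{3/2}\|H\zeta\|_\infty$ for each $j$. ∎

*The bound $\beta\le\Lambda^{-2}$.* Let $p\in\mathcal P$, with $S$ and $X$ as in (1). Rescaling the inputs changes neither the stabilizing sets nor their zeros, so we may take $X=I$. By Hadamard's inequality,
$$\prod_jp_j^{-1}>\det\int S^*S . \tag{D.1}$$

Write $A={\rm diag}\{A_u,A_s\}$, with $A_u$ antistable and $A_s$ stable. The subscript $u$ denotes the corresponding rows. Since $(A_u,B_u)$ is controllable, we can choose coordinates in which $\sum_{k\ge1}A_u^{-k}B_uB_u^T(A_u^{-k})^T=I$. Then
$$A_uA_u^T=I+B_uB_u^T,\qquad Z:=A_u^{-1}\in\mathcal Z. \tag{D.2}$$

Put $W=I+B_u^TB_u$, $F=W^{-1}B_u^TA_u$ and $\|v\|_W^2=v^*Wv$. From (D.2), $\det W=\Lambda^2$ and $F^TWF=A_u^TA_u-I$. So for all vectors $v$ and $x$,
$$\|v\|^2+\|A_ux+B_uv\|^2-\|x\|^2=\|v+Fx\|_W^2 . \tag{D.3}$$

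By internal stability, $\Xi=(I-wA)^{-1}BS$ lies in $\mathcal{RH}_\infty$, and so does
$$U=(S-I)/w+F\Xi_u .$$
On the unit circle, apply (D.3) to $v=Sd$ and $x=w\Xi_ud$ for an arbitrary vector $d$. Here $A_ux+B_uv=\Xi_ud$ has the same norm as $x$. Thus $S^*S=(I+wU)^*W(I+wU)$, and
$$\int S^*S=W+\int U^*WU\ \succeq\ W+(1-|b|^2)\,U(b)^*WU(b),\qquad b\in\mathbb D. \tag{D.4}$$
With (D.1), this gives $\beta\le\Lambda^{-2}$.

*Part (ii).* Keep the notation above. For each set that is not stabilizing, including the empty set, the Hautus test gives a unit vector $h$ with $h^*A_u=\lambda h^*$ such that $h^*B_u$ vanishes on that set. By (D.2), $\|h^*B_u\|^2=|\lambda|^2-1$. Let $H$ have the rows $h^*B_u/\sqrt{|\lambda|^2-1}$.

The set $J$ from Lemma 6 is stabilizing, since otherwise its own row would vanish on it. Let $b=b_J$, and take $\xi,\zeta$ as in (2) with $\|\zeta\|=1$. Lemma 6 gives $\|B_u\zeta\|^2\ge r^{-4}(|\lambda|^2-1)$ for some unstable $\lambda$. Since $\|\zeta\|_W^2=1+\|B_u\zeta\|^2$,
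$$\frac{\|B_u\zeta\|^2}{\|\zeta\|_W^2}\ge\frac{r^{-4}(|\lambda|^2-1)}{1+r^{-4}(|\lambda|^2-1)}\ge\chi . \tag{D.5}$$

Let $A_{cl}$ be the stable state matrix of the nominal loop, with the plant state listed first. Because $C\xi=0$,
$$(I-bA_{cl})\begin{bmatrix}\xi\\0\end{bmatrix}=\begin{bmatrix}B\zeta\\0\end{bmatrix},$$
and the controller output vanishes at the state $(\xi,0)$. Hence $\Xi(b)\zeta=\xi$, and $(S-I)\zeta/w$ vanishes at $b$. This remains true when $b=0$ or $b$ is one of the $a_i$. So $U(b)\zeta=F\xi_u$.

Put $\varrho=\|F\xi_u\|_W/\|\zeta\|_W$. Then (D.1) and (D.4) give
$$\prod_jp_j^{-1}>\Lambda^2\big(1+(1-|b|^2)\varrho^2\big). \tag{D.6}$$

To bound $\varrho$, set $g=A_u\xi_u$. By (2), $(Z-bI)g=B_u\zeta$. Also,
$$\|g\|^2-\|Zg\|^2=\|F\xi_u\|_W^2,\qquad g^*(Z-bI)g=(F\xi_u)^*W\zeta .$$
Inequality (9) and the Cauchy–Schwarz inequality now give
$$(\varrho+\tfrac12\varrho^2)\|\zeta\|_W^2\ge\kappa(b)\|B_u\zeta\|^2 .$$
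By (D.5), $\varrho\ge\sqrt{1+2\chi\kappa(b)}-1$. Substituting this in (D.6) proves (10).

*Part (i).* Send zero over the channels outside the given set, and let their dropout probabilities tend to one. This reduces the claim to the case where the set contains all channels.

Then $\tilde N/w$ has full column rank throughout $\mathbb D$. By the Smith form, $N^+\tilde N=wfI$ for some $N^+\in\mathcal{RH}_\infty$ and some scalar $f\in\mathcal{RH}_\infty$ with no zero in $\mathbb D$. Such an $f$ is outer, so $f\,\mathcal{RH}_\infty$ is dense in $\mathcal{RH}_\infty$ in the $\mathcal H_2$ norm. By (3),
$$\bar{\mathcal S}\supseteq S_0+wM\,\mathcal{RH}_\infty=\{S\in M\,\mathcal{RH}_\infty:\ S(0)=I\}.$$

Take $M$ in Hermite form, with inner diagonal entries $m_j$. Then $S=MM(0)^{-1}\in\bar{\mathcal S}$ is triangular, and $\prod_j\|S_{jj}\|_2^2=\prod_jm_j(0)^{-2}=\Lambda^2$. Hence $\beta\ge\Lambda^{-2}$. ∎

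## Appendix E Proofs of Corollaries 1 and 2

*Corollary 1.* If $G_J$ is not left invertible, every point of the nonempty set $\mathbb D\setminus\mathcal R$ is a zero of $J$. So under the hypothesis, either (i) or (ii) of Theorem 4 applies. It remains to check the three cases. Note that a zero of any $J$ is a zero of the full set.

(a) Here $\|Zg\|=|a_1|\,\|g\|$, so $\mathcal R$ is empty.

(b) Let $b=g^*Zg\in\mathcal R$, and use an orthonormal basis with $g=e_1$. Then $Z=O\,{\rm diag}\{1,\varsigma\}$ with $O$ unitary, $\varsigma>0$ and $O_{11}=b$. Since $O_{22}=\bar b\det O$, taking traces gives $a_1+a_2=b+a_1a_2\bar b$. Both $a_1+a_2$ and $a_1a_2$ are real, and $|a_1a_2|<1$. Hence $b=(a_1+a_2)/(1+a_1a_2)$.

(c) Put $\epsilon_i=1-|a_i|^2\le2|1-a_i|$. The singular values of $Z\in\mathcal Z$ are at most one and have product $\prod_i|a_i|$. Therefore
$${\rm Tr}\,Z^*Z\le l-1+\prod_i(1-\epsilon_i)\le\sum_i|a_i|^2+\sum_{i<k}\epsilon_i\epsilon_k .$$
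For $b=g^*Zg\in\mathcal R$, it follows that
$$2(1-{\rm Re}\,b)=\|(I-Z)g\|^2\le{\rm Tr}\,(I-Z)^*(I-Z)\le\sum_i|1-a_i|^2+\sum_{i<k}\epsilon_i\epsilon_k\le2\Big(\sum_i|1-a_i|\Big)^2 .$$

Let $(A_c,B_c,C)$ be the continuous-time system. Suppose that its discretization has a zero $b\in\mathcal R$ along a sequence of periods $\tau\to0$. Since $1-a_i=O(\tau)$, we have $|1-b|^2\le2(1-{\rm Re}\,b)=O(\tau^2)$. A subsequence of $(1-b)/\tau$ thus converges to a point $s$ on the imaginary axis. Along it,
$$\begin{bmatrix}(I-bA)/\tau&-B/\tau\\ C&0\end{bmatrix}\to\begin{bmatrix}sI-A_c&-B_c\\ C&0\end{bmatrix}.$$
The matrices on the left have deficient column rank, while the limit has full column rank. This is a contradiction. ∎

*Corollary 2.* Almost every pair $(A,Be_1)$ is controllable. For such a pair, the first two entries of $C\,{\rm adj}(I-wA)Be_1$ range over all pairs of polynomials of degree below $\dim A$ as $C$ varies. For almost every $C$ they have no common root.

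Up to sign, these two polynomials are maximal minors of the linear system (2) for $J=\{1\}$. So $\{1\}$ is stabilizing and minimum phase. The standing assumptions also hold almost everywhere, and Theorem 4(i) applies. ∎
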